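# Every Critical Point Can Be Real: Quadratic Losses of Linear Networks and Loop Tilings

Claude

*Autonomous unpublished manuscript*

## Abstract

On the variety of $m\times n$ matrices of rank at most $r$, the standard quadratic loss generically has one local minimum and few critical points. A general positive definite quadratic loss has many more critical points over the complex numbers, but in experiments most of them are not real. We show that all of them can be real. For every $m$ and $n$ we construct a weighted least squares loss that attains the complex bound with real points, for all ranks at once. Its critical points correspond to tilings of an $m\times n$ rectangle by two tiles, with a sign attached to each closed loop, and the Morse index can be read from the tiling. The number of local minima is given by a determinant of Delannoy numbers. For $3\times3$ matrices of rank one, all 39 critical points are real and 13 are local minima.

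## 1 Introduction

A linear network with a bottleneck parameterizes a variety $\mathcal M_r$ of matrices of bounded rank. Trager, Kohn and Bruna (2020) showed that, for a smooth convex loss $\ell$, the non-global local minima of the network come from those of $\ell|_{\mathcal M_r}$. They also explained that the standard quadratic loss is exceptional. On $3\times3$ matrices of rank one it has three critical points, while a generic linear change of coordinates produces 39 complex ones. In 2000 random trials, they found at most 13 real critical points and at most 4 local minima.

Only real critical points are part of the landscape, so it matters whether this gap reflects an obstruction. How many of the complex critical points can be real, and what does the most complicated landscape look like?

We prove that there is no obstruction, in any size or rank. The complex bound is attained by a loss of the form

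$$\ell_t(W)=\tfrac12\sum_{i,j}(t_{ij}W_{ij}-1)^2,\qquad t_{ij}>0, \tag{1}$$

which measures the entrywise *relative* error to the target $(1/t_{ij})$. Its landscape has a description as explicit as the Eckart–Young theorem, with tilings in place of subsets of singular values.

**Table 1.** Critical points on $\mathcal M_r$.

| size | $r$ | critical points, standard loss | real critical points, loss (1) | local minima, loss (1) |
|---|---|---|---|---|
| $2\times n$ | 1 | 2 | $4n-2$ | $2n-1$ |
| $3\times3$ | 1 | 3 | 39 | 13 |
| $3\times3$ | 2 | 3 | 39 | 7 |
| $4\times4$ | 1 | 4 | 284 | 63 |
| $4\times4$ | 2 | 6 | 1350 | 97 |

**Related work.** The number of complex critical points for a generic quadratic loss is the *general ED degree* (Draisma et al., 2016). Ottaviani, Spaenlehauer and Sturmfels (2014) computed it for determinantal varieties. They also gave a weighted $3\times3$ example with 19 real critical points and 7 local minima, refuting the bound $\min(m,n)$ on local minima conjectured by Rey (2013). That example is the closest earlier result we know. In the other direction, Kozhasov et al. (2023) proved that every inner product gives at least $\min(m,n)$ real critical points in rank one for generic data. Kozhasov (2018) constructed symmetric tensors whose eigenvectors are all real.

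Producing real solutions by successive degenerations is a standard strategy (Vakil, 2006; Sottile, 2011). Our degeneration treats one matrix entry at a time, as in the geometric vertex decompositions of Knutson, Miller and Yong (2009). The relation between Temperley–Lieb loop models, square-zero triangular matrices and conormal varieties of Schubert varieties comes from Di Francesco and Zinn-Justin (2005), Knutson and Zinn-Justin (2019) and Zinn-Justin (2018). The degree formula behind Theorem 3 belongs to that theory, and we include a short proof. Our addition is the real structure: a positivity property that makes both solutions attached to each loop real, and the computation of their indices.

**Main contributions.**

- We prove that the maximum number of isolated real critical points of a positive definite quadratic loss on $\mathcal M_r$ equals the general ED degree, for all $m,n,r$.
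- We give the location and index of every critical point of an extremal loss.
- We count its local minima exactly. Their number can be exponential in the number of weights of the network.

**Notation.** We assume $m\le n$. Critical points on $\mathcal M_r$ are always taken on the manifold of matrices of rank exactly $r$. The *index* of a nondegenerate critical point is the number of negative eigenvalues of its Hessian. We write $e_a$ for coordinate vectors and $E_{ac}$ for matrix units.

## 2 Preliminaries

### 2.1 Linear networks and quadratic losses

A linear network with widths $d_0=n,d_1,\dots,d_h=m$ is the map $\mu(W_h,\dots,W_1)=W_h\cdots W_1$. Its image is $\mathcal M_r\subset\mathbb R^{m\times n}$, where $r=\min_i d_i$. A critical point of $\ell\circ\mu$ is *pure* if its image is critical for $\ell|_{\mathcal M_r}$.

By a *quadratic loss* we mean $\ell(W)=\frac12\|\varphi(W-Q_0)\|^2$, where $Q_0$ is a real matrix and $\varphi$ is an invertible linear map of $\mathbb R^{m\times n}$. The loss (1) has diagonal $\varphi$.

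### 2.2 Loop tilings

We draw a matrix $T\in\{0,1\}^{m\times n}$ as a rectangle of unit squares, with row 1 at the top. Each square contains two disjoint arcs joining midpoints of its edges:

- tile **1** joins west to north, and south to east;
- tile **0** joins west to south, and north to east.

The arcs combine into closed *loops* and into *strands* that end on the boundary.

**Definition 1.** A tiling is *admissible* if no strand has both ends on the same side of the rectangle. Its *rank* is the number of strands joining the left side to the top. (This is not the rank of $T$ as a matrix.) A *signed tiling* is an admissible tiling with a sign $\pm$ on each loop. The number of signed tilings of rank $r$ is

$$N(m,n,r)=\sum_{T\text{ admissible of rank }r}2^{\operatorname{loops}(T)}.$$

The rank determines how the boundary is connected. Left–right and top–bottom strands cannot coexist. Counting endpoints therefore gives $n-m$ top–bottom strands, $r$ bottom–right strands, and $m-r$ strands of each of the types left–bottom and top–right.

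**Example 2.** The admissible $2\times2$ tilings of rank one are

$$\begin{pmatrix}1&1\\0&1\end{pmatrix},\ \begin{pmatrix}1&0\\1&1\end{pmatrix},\ \begin{pmatrix}1&0\\0&1\end{pmatrix},\ \begin{pmatrix}1&0\\0&0\end{pmatrix},\ \begin{pmatrix}0&0\\0&1\end{pmatrix}.$$

Only the third has a loop, so $N(2,2,1)=6$.

## 3 Main results

### 3.1 A loss with only real critical points

We start with the bound over the complex numbers. The theorems of this section are proved in the appendix.

**Theorem 3.** *For every quadratic loss, the set of complex critical points of rank $r$ has at most $N(m,n,r)$ irreducible components.*

Let $\operatorname{zeros}(T)$ be the number of tiles 0 of a signed tiling, and let $\operatorname{pos}(T)$ be its number of positive loops.

**Theorem 4.** *For all $m\le n$ there are weights $t_{ij}>0$ such that the following holds for every $0\le r\le m$.*

1. *All complex critical points of $\ell_t$ of rank $r$ are real and nondegenerate.*
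2. *They are in bijection with the signed tilings of rank $r$. The point $W$ attached to $T$ satisfies $|t_{ij}W_{ij}-T_{ij}|<1/4$ for all $i,j$.*
3. *The index of this point is*

$$\operatorname{pos}(T)+\frac{\operatorname{zeros}(T)-\operatorname{loops}(T)-(m-r)(n-r)}{2}. \tag{2}$$

Each critical point thus nearly fits the target entries marked 1 and nearly ignores those marked 0. In Example 2, the first two tilings give minima, the last two give saddles, and the third gives one of each.

**Corollary 5.** *The general ED degree of $\mathcal M_r$ equals $N(m,n,r)$. This is also the maximum number of isolated real critical points of a quadratic loss, and it is attained on a nonempty open set of pairs $(\varphi,Q_0)$.*

*Proof.* Nondegenerate real critical points persist under small changes of the loss, and Theorem 3 leaves room for no others. A nonempty open set of real pairs is Zariski dense, so this count is the generic one. ∎

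### 3.2 Local minima

The Delannoy number $D(a,b)=\sum_k\binom ak\binom bk2^k$ counts lattice paths from $(0,0)$ to $(a,b)$ with steps $(1,0)$, $(0,1)$ and $(1,1)$.

**Theorem 6.** *For $1\le r\le m$, the number of local minima on $\mathcal M_r$ of the loss in Theorem 4 is*

$$M(m,n,r)=2^{-\binom r2}\det\big(D(m-i,\,n-j)\big)_{i,j=1}^r .$$

*It is at least the degree of $\mathcal M_r$.*

For square matrices of rank one this gives $D(n-1,n-1)=(3+2\sqrt2)^{n-o(n)}$ local minima. For $m=n=2r$, the classical degree formula gives

$$M(2r,2r,r)\ \ge\ \prod_{i,j=1}^r\frac{i+j+r-1}{i+j-1}\ \ge\ (3/2)^{r^2}.$$

On the other hand, $N(m,n,r)\le3^{mn}$, because each square receives tile 1, or tile 0 with at most one choice of sign. Hence the largest possible number of strict local minima for $m=n=2r$ is $e^{\Theta(r^2)}$. The corresponding shallow network has $4r^2$ weights.

**Example 7.** Reflecting a signed tiling from left to right exchanges the two tiles and changes the rank from $r$ to $m-r$. If we also reverse all signs, formula (2) shows that an index $\iota$ becomes $r(m-r)-\iota$. We have $M(3,3,1)=13$ and $M(3,3,2)=7$. The 39 critical points for $3\times3$ matrices of rank one therefore consist of 13 minima, 19 points of index one and 7 points of index two.

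**Remark 8.** For $m=2$, the count $M(2,n,1)=2n-1$ is optimal among all quadratic losses. Minimizing $\ell(uv^\top)$ over $v$ gives a rational function of $[u]\in\mathbb{RP}^1$ of degree at most $2n$. If it is not constant, it has at most $4n-2$ critical points, and at most half of them are local minima. For $m\ge3$ we do not claim that $M(m,n,r)$ is the maximum number of strict local minima.

### 3.3 Application to linear networks

**Corollary 9.** *Consider a linear network with $1\le r<m$ and with $b$ hidden layers of width $r$. For the loss in Theorem 4, the pure critical locus has exactly $2^bN(m,n,r)$ connected components. The set of local minima has exactly $2^bM(m,n,r)$ components.*

*Proof.* We use three results of Trager et al. (2020). The fiber of $\mu$ over a matrix of rank $r$ has $2^b$ components (Theorem 5). Over such a matrix, critical points and local minima of $\ell\circ\mu$ correspond to those of $\ell|_{\mathcal M_r}$ (Proposition 6). Non-global local minima have rank $r$ (Proposition 10). Global minima also have rank $r$, by Appendix A.4. ∎

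## 4 Conclusions

For linear networks with quadratic losses, the algebraic count of critical points is a sharp bound on the real landscape. Diagonal weights and a positive target are enough to attain it.

Our weights are chosen one after another, each sufficiently small relative to the previous ones, and we have no effective bound on their ratios. It would be useful to know how large a condition number is necessary. It also remains open whether any quadratic loss has more than $M(m,n,r)$ strict local minima. The first case to decide is whether 13 is optimal for $3\times3$ matrices of rank one.

## A Appendix

### A.1 Proof of Theorem 3

Let $\mathcal N_r\subset\mathbb C^{2mn}$ be the closure of the set of pairs $(W,G)$ with $\operatorname{rk}W=r$ and $G\in\operatorname{Col}(W)^\perp\otimes\operatorname{Row}(W)^\perp$. The critical set is the open part $\operatorname{rk}W=r$ of the intersection of $\mathcal N_r$ with the affine space $G=\nabla\ell(W)$. By Bézout's inequality (Heintz, 1983), an affine-linear section of $\mathcal N_r$ has at most $\deg\mathcal N_r$ irreducible components. We show that $\deg\mathcal N_r=N(m,n,r)$ by the interpolation method of Korepin (1982) and Izergin (1987).

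**Two polynomials.** Put $u_{ij}=\alpha_i-\beta_j$. The variety $\mathcal N_r$ is invariant under the torus acting with weight $\hbar+u_{ij}$ on $W_{ij}$ and $\hbar-u_{ij}$ on $G_{ij}$. It is the proper birational image of the vector bundle with fibers $(U\otimes V)\oplus(U^\perp\otimes V^\perp)$ over $\mathrm{Gr}(r,m)\times\mathrm{Gr}(r,n)$. The localization formula (see Anderson and Fulton, 2023) gives its equivariant class at $\hbar=1$ as

$$A_{m,n,r}=\sum_{|I|=|J|=r}\frac{\prod_{(i,j)\notin I\times J}(1+u_{ij})\ \prod_{(i,j)\notin I^c\times J^c}(1-u_{ij})}{\prod_{i\in I,\,i'\notin I}(\alpha_{i'}-\alpha_i)\ \prod_{j\in J,\,j'\notin J}(\beta_j-\beta_{j'})}.$$

This is a polynomial, symmetric in the $\beta_j$, whose value at $\alpha=\beta=0$ is $\deg\mathcal N_r$. We claim that it equals

$$L_{m,n,r}=\sum_{T\text{ admissible of rank }r}2^{\operatorname{loops}(T)}\prod_{T_{ij}=0}(1+u_{ij})\prod_{T_{ij}=1}(1-u_{ij}).$$

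Both are taken to be zero unless $0\le r\le m$. Both equal 1 when $m=r=0$.

**Symmetry of $L$.** Let $\theta_k$ be the generators of the Temperley–Lieb diagram algebra with loop value 2. They satisfy $\theta_k^2=2\theta_k$ and $\theta_k\theta_{k\pm1}\theta_k=\theta_k$. It follows that $R_k(x)=1-x+x\theta_k$ satisfies

$$R_k(x)R_{k+1}(x+y)R_k(y)=R_{k+1}(y)R_k(x+y)R_{k+1}(x).$$

The square $(i,j)$ contributes $2R_{i+j-1}((1+u_{ij})/2)$ to $L$. Attach an extra factor $R(x)$, with $x=(\beta_{j+1}-\beta_j)/2$, below columns $j$ and $j+1$. The identity moves it to the top, one row at a time, and exchanges $\beta_j$ with $\beta_{j+1}$. At either end its $\theta$ term joins a side to itself, so the extra factor only multiplies the sum by $1-x$. Thus $L$ is symmetric in the $\beta_j$.

**Two specializations.** If $u_{11}=1$, only tilings with $T_{11}=0$ contribute. Admissibility then forces tile 0 throughout the first row and column. Deleting them gives

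$$L_{m,n,r}=L_{m-1,n-1,r}\prod_{i=1\text{ or }j=1}(1+u_{ij}).$$

In $A$, only terms with $1\notin I$ and $1\notin J$ survive. For $i\in I$ and $j\in J$, the factors $1-u_{i1}=\alpha_1-\alpha_i$ and $1-u_{1j}=\beta_j-\beta_1$ cancel against the denominator. So $A$ obeys the same recursion.

If $u_{1n}=-1$, then tile 1 is forced throughout the first row and last column, and

$$L_{m,n,r}=L_{m-1,n-1,r-1}\prod_{i=1\text{ or }j=n}(1-u_{ij}).$$

In $A$, only terms with $1\in I$ and $n\in J$ survive. Now $1+u_{i'n}=\alpha_{i'}-\alpha_1$ and $1+u_{1j'}=\beta_n-\beta_{j'}$ cancel, and we again obtain the same recursion.

By induction and symmetry, $A$ and $L$ agree at the $2n$ values $\alpha_1=\beta_j\pm1$. Their degrees in $\alpha_1$ are at most $\max(n,2n-m)<2n$. Hence $A=L$, and we conclude by setting $\alpha=\beta=0$. ∎

### A.2 Partial tilings and Schubert cells

From now on all spaces are real, and $K=m+n$.

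**Words.** Number the squares $1,\dots,mn$ column by column from left to right, and from bottom to top in each column. The first $s$ squares are separated from the others by a lattice path with $K$ edges. We number these edges from the top left to the bottom right. Adding the square $(i,j)$ replaces edges $k$ and $k+1$, where $k=i+j-1$.

Call a tiling of the first $s$ squares admissible if no strand joins the left side to itself or the bottom to itself. Mark each edge of the path with a bracket:

- an *opener* `(` if its strand ends at a later edge of the path or on the bottom side;
- a *closer* `)` if its strand ends at an earlier edge or on the left side.

An edge lying on the left or bottom side counts as ending there. The resulting *word* has $n$ openers and $m$ closers. By planarity, the strands joining two edges of the path are exactly the matched pairs of brackets, which we call *arcs*. The two ends of an arc have opposite parity.

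The empty tiling has $m$ closers followed by $n$ openers. A complete tiling of rank $r$ has the word

$$w_r=\ \mathtt{)}^{\,r}\ \mathtt{(}^{\,n-r}\ \mathtt{)}^{\,m-r}\ \mathtt{(}^{\,r}.$$

Adding a square changes a word $v$ as follows.

- Tile 1 leaves $v$ unchanged.
- If $\{k,k+1\}$ is an arc, tile 0 closes a loop and leaves $v$ unchanged.
- Otherwise tile 0 performs a *reconnection*. It joins the strands arriving at $k$ and $k+1$ and creates the arc $\{k,k+1\}$. This is admissible unless $k$ and $k+1$ are unmatched brackets of the same kind.

**Cells.** Let $\mathrm{Gr}$ be the Grassmannian of $n$-planes in $\mathbb R^K$. Its cotangent bundle consists of pairs $(V,Z)$, where $Z$ is a $K\times K$ matrix with $\operatorname{im}Z\subset V\subset\ker Z$. The value of $Z$ on the velocity of $e^{\varepsilon A}V$ is $\operatorname{tr}(ZA)$. An invertible matrix $g$ acts by $(V,Z)\mapsto(gV,gZg^{-1})$.

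Let $B$ be the group of upper triangular matrices with *positive* diagonal, and let $F_j=\langle e_1,\dots,e_j\rangle$. For a word $w$, set

$$V_w=\langle e_a: a\text{ an opener}\rangle,\qquad Z_w=\sum_{\text{arcs }a<c}E_{ac},\qquad p_w=(V_w,Z_w).$$

The Schubert cell $\Omega_w=BV_w$ consists of those $V$ for which each $\dim(V\cap F_j)$ is the number of openers among the first $j$ letters. Its codimension $\operatorname{cd}(w)$ is the number of pairs $a<c$ with $a$ an opener and $c$ a closer. Its conormal bundle $C_w$ has dimension $mn$. It consists of the cotangent pairs with $V\in\Omega_w$ and $Z$ strictly upper triangular.

We call $O_w=Bp_w$ the set of *positive* points of $C_w$. Let $H_w\subset B$ be the subgroup preserving $V_w$ and $V_w^\perp$.

**Lemma 10.** *The $H_w$-orbit of $Z_w$ is open in the fiber of $C_w$ over $V_w$. Hence $O_w$ is open in $C_w$.*

*Proof.* The fiber is spanned by the $E_{ac}$ with $a<c$, $a$ an opener and $c$ a closer. If $a$ is matched with some $c'\le c$, then $E_{ac}=[Z_w,E_{c'c}]$. Otherwise $c$ is matched with some $a'>a$, and $E_{ac}=[E_{aa'},Z_w]$. Both $E_{c'c}$ and $E_{aa'}$ lie in the Lie algebra of $H_w$. ∎

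**Charts.** Let $g_k(y)$ be the identity matrix with the block

$$\begin{pmatrix}0&1\\-1&y\end{pmatrix}$$

inserted in rows and columns $k,k+1$. Define $\mathcal V_0=\langle e_{m+1},\dots,e_K\rangle$ and

$$\mathcal V_s(x_1,\dots,x_s)=g_k(x_s)\,\mathcal V_{s-1}(x_1,\dots,x_{s-1}),$$

where $k$ is the position of square $s$. We also write $x_{ij}$ for the variable of square $(i,j)$.

Let $a_j$ be the position on the current path of the horizontal edge in column $j$, and let $c_i$ be that of the vertical edge in row $i$. By induction, $\mathcal V_s(x)$ has the echelon basis

$$e_{a_j}+\sum_{i:\,c_i>a_j}\pm x_{ij}e_{c_i},\qquad j=1,\dots,n.$$

Thus $\mathcal V_s$ embeds $\mathbb R^s$ as an orbit of the lower triangular group. Upper and lower triangular matrices together span all matrices, so $\mathcal V_s$ is transverse to every $\Omega_w$. Therefore

$$Y^s_w=\{x\in\mathbb R^s:\mathcal V_s(x)\in\Omega_w\}$$

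is a manifold of codimension $\operatorname{cd}(w)$, or is empty.

For $s=mn$, the plane $\mathcal V_s(x)$ is the graph of the matrix $((-1)^{n-j}x_{ij})$. It meets $F_n$ in dimension $n-\operatorname{rk}x$. Since $\operatorname{cd}(w_r)=(m-r)(n-r)$, the set $Y^{mn}_{w_r}$ is open in the manifold of matrices of rank $r$.

**Critical points.** Put $f_s(x)=\frac12\sum_{l\le s}(t_lx_l-1)^2$. Let $\Sigma_s$ be the $mn$-dimensional manifold of cotangent pairs $(\mathcal V_s(x),Z)$ such that $Z$ pulls back to $-df_s(x)$.

By Lagrange multipliers, $x$ is critical for $f_s$ on $Y^s_w$ exactly when some $p\in C_w\cap\Sigma_s$ lies over it. This $p$ is unique, and $x$ is nondegenerate exactly when the intersection is transverse. We call $x$ *good* if it is nondegenerate and $p\in O_w$.

Fix $s$ and write $g=g_k$, $t=t_s$ and $\zeta(V,Z)=Z_{k,k+1}$. We have $g'(y)g(y)^{-1}=E_{k+1,k}$. Hence the critical points $(x,y)$ of $f_s$ on $Y^s_w$ correspond to the solutions $(p,y)\in C_w\times\mathbb R$ of

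$$g(y)^{-1}p\in\Sigma_{s-1},\qquad \zeta(p)=t(1-ty). \tag{3}$$

Nondegeneracy means that these $mn+1$ equations have invertible Jacobian.

On $C_w$, an upper triangular matrix $b$ multiplies $\zeta$ by $b_{kk}/b_{k+1,k+1}$. In particular, $\zeta>0$ on $O_w$ when $\{k,k+1\}$ is an arc of $w$. This sign will make both solutions attached to a loop real. The next lemma will show that reconnections preserve positivity.

**Lemma 11.** *Let $w$ be obtained from $v$ by an admissible reconnection at $k$. There is a smooth curve $\gamma$ in the cotangent bundle with $\gamma(0)=g(0)p_v$, with $\zeta(\gamma(\varepsilon))=\varepsilon$, and with $\gamma(\varepsilon)\in O_w$ for $\varepsilon>0$.*

*Proof.* Let $a$ and $c$ be the partners of $k$ and $k+1$ in $v$. If a partner does not exist, omit its basis vector below. On the coordinates other than $a,c,k,k+1$, let $\gamma$ agree with $p_v$. On these four coordinates, define it by the table, where unlisted basis vectors are sent to zero.

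| letters at $k,k+1$ | order | $V$ | $Z$ |
|---|---|---|---|
| `)(` | $a<k<k+1<c$ | $\langle e_a,\ e_k\rangle$ | $e_{k+1}\mapsto\varepsilon e_k-e_a,\ \ e_c\mapsto e_k$ |
| `((` | $k<k+1<c<a$ | $\langle e_k,\ \varepsilon e_c-e_{k+1}\rangle$ | $e_{k+1}\mapsto\varepsilon e_k,\ \ e_c\mapsto e_k,\ \ e_a\mapsto\varepsilon e_c-e_{k+1}$ |
| `))` | $c<a<k<k+1$ | $\langle e_c,\ \varepsilon e_k-e_a\rangle$ | $e_{k+1}\mapsto\varepsilon e_k-e_a,\ \ e_k\mapsto e_c,\ \ e_a\mapsto\varepsilon e_c$ |

Admissibility ensures that $c$ exists in the second case and $a$ in the third. The first two claims follow from $g(0)e_k=-e_{k+1}$ and $g(0)e_{k+1}=e_k$.

For the last claim, let $b$ fix all basis vectors except $e_k$ and $e_c$. In the three cases, let it send this pair to

$$(\varepsilon e_k-e_a,\ \varepsilon e_c-e_{k+1}),\qquad(\varepsilon e_k,\ \varepsilon e_c-e_{k+1}),\qquad(\varepsilon e_k-e_a,\ \varepsilon e_c).$$

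For $\varepsilon>0$ we have $b\in B$ and $\gamma(\varepsilon)=bp_w$. ∎

### A.3 Proof of Theorem 4

In the next three propositions, $t_1,\dots,t_{s-1}$ are fixed. We let $x^*$ be a good critical point of $f_{s-1}$ on $Y_v^{s-1}$, of index $\iota$, and we write $p^*=b^*p_v$ for the point above it, with $b^*\in B$. The statements hold for all sufficiently small $t>0$, and limits are taken as $t\to0$.

**Proposition 12.** *The function $f_s$ has a good critical point $(x,y)$ on $Y^s_v$ of index $\iota$, with $x\to x^*$ and $ty\to1$. If $\{k,k+1\}$ is an arc of $v$, it has two more good critical points with $x\to x^*$ and $ty\to0$. One has $y<0$ and index $\iota$, and the other has $y>0$ and index $\iota+1$.*

*Proof.* Put $z=1/y$. In the block $k,k+1$, set

$$u(z)=\begin{pmatrix}z&1\\0&1/z\end{pmatrix},\qquad \lambda(z)=g(y)^{-1}u(z)=\begin{pmatrix}1&0\\z&1\end{pmatrix}.$$

With $p=u(z)q$, the first condition in (3) becomes $\lambda(z)q\in\Sigma_{s-1}$, which is smooth at $z=0$. Transversality and Lemma 10 give a smooth solution $q(z)\in O_v$ with $q(0)=p^*$.

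The corresponding point $x(y)$ is critical on the slice of $Y^s_v$ with $y$ fixed. This slice is $\{x:\mathcal V_{s-1}(x)\in\lambda(z)\Omega_v\}$, a small deformation of $Y^{s-1}_v$ near $x^*$. For large $|y|$, the point $x(y)$ is therefore nondegenerate of index $\iota$ on the slice.

The covector $p$ annihilates the velocity of the curve $(x(y),y)$. Hence

$$\frac{d}{dy}f_s(x(y),y)=\Phi(y):=y^{-2}\zeta(q(1/y))+t^2y-t.$$

A simple zero of $\Phi$ gives a nondegenerate critical point of $f_s$. Its index is $\iota$ if $\Phi'>0$ and $\iota+1$ if $\Phi'<0$.

We have $t^{-1}\Phi(\eta/t)\to\eta-1$ in $C^1$ near $\eta=1$, which gives the first point. If $\{k,k+1\}$ is an arc, then $\zeta(p^*)>0$. Away from $\eta=0$ we also have, locally in $C^1$,

$$t^{-1}\Phi(\eta/\sqrt t)\to\zeta(p^*)\eta^{-2}-1.$$

This gives two real simple zeros $y\sim\pm\sqrt{\zeta(p^*)/t}$, at which $\Phi'$ has the sign of $-y$.

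It remains to check positivity. If $y>0$, then $u(z)\in B$. If $y<0$, then $u(z)\in B\delta$, where $\delta$ negates $e_k$ and $e_{k+1}$ and fixes the other basis vectors. This matrix normalizes $B$, and it fixes $p_v$ because $\{k,k+1\}$ is an arc. In both cases $p\in O_v$. ∎

**Proposition 13.** *Let $w$ be obtained from $v$ by an admissible reconnection at $k$. Then $f_s$ has a good critical point $(x,y)$ on $Y^s_w$ with $x\to x^*$ and $y$ bounded.*

*Proof.* For $b\in B$, put

$$y(b)=\frac{b_{k,k+1}}{b_{k+1,k+1}},\qquad \rho(b)=\frac{b_{kk}}{b_{k+1,k+1}},\qquad \hat b=g(y(b))\,b\,g(0)^{-1}.$$

The block of $\hat b$ at $k,k+1$ is $\operatorname{diag}(b_{k+1,k+1},b_{kk})$, so $\hat b\in B$. Substituting $p=\hat b\gamma(\varepsilon)$ and $y=y(b)$ in (3) gives

$$b\,g(0)^{-1}\gamma(\varepsilon)\in\Sigma_{s-1},\qquad \varepsilon/\rho(b)=t(1-ty(b)). \tag{4}$$

Restrict $b$ to an $mn$-dimensional submanifold through $b^*$ that $b\mapsto bp_v$ maps diffeomorphically onto a neighborhood of $p^*$ in $O_v$. At $t=0$, the pair $(b^*,0)$ solves (4). The Jacobian there is block triangular, and it is invertible because $C_v$ and $\Sigma_{s-1}$ are transverse at $p^*$. The implicit function theorem gives a solution with

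$$b=b^*+O(t),\qquad\varepsilon=\rho(b^*)t+O(t^2)>0. \tag{5}$$

By Lemma 11, $p\in O_w$. The substitution $(b,\varepsilon)\mapsto(p,y)$ is a smooth map between manifolds of the same dimension. Since the Jacobian of (4) is invertible, so is that of (3). ∎

**Proposition 14.** *The point in Proposition 13 has index*

$$\iota+\tfrac12\big(1+\operatorname{cd}(v)-\operatorname{cd}(w)\big).$$

*The increase is zero if the letters of $v$ at $k,k+1$ are* `)(`*, and is positive otherwise.*

*Proof.* Let $w^+$ be $w$ with the letters `()` at $k,k+1$ replaced by `)(`. Then $\operatorname{cd}(w^+)=\operatorname{cd}(w)-1$. For $V\in\Omega_{w^+}$, the image of $V\cap F_{k+1}$ in $F_{k+1}/F_{k-1}$ is a line, spanned by a vector $\phi(V)e_k+e_{k+1}$. This defines a smooth function $\phi$ with

$$\phi(bV)=\rho(b)\phi(V)+y(b).$$

The matrix $g(y)$ fixes every $F_j$ with $j\ne k$. It sends $\phi e_k+e_{k+1}$ to $e_k+(y-\phi)e_{k+1}$, and it sends $e_k$ to $-e_{k+1}$. Hence $Y^s_w$ is the graph of $\phi\circ\mathcal V_{s-1}$ over $Y^{s-1}_{w^+}$.

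In the case `)(` we have $w^+=v$. Near $x^*$, the function $f_s$ on this graph is a small perturbation of $f_{s-1}+\frac12$. The index is unchanged, as claimed. From now on, suppose that $v$ has equal letters at $k$ and $k+1$.

*Step 1: a local model.* Write planes near $V_v$ as $(I+\tau)V_v$, with $\tau\in\operatorname{Hom}(V_v,V_v^\perp)$. Let $\mathcal E$ be the quotient of this space by its upper triangular elements. Adding such an element to $\tau$ amounts to acting by $B$, and changes neither the cell nor $\phi$. Thus $\Omega_v$ is locally given by $\tau=0$ in $\mathcal E$, and

$$P=\{\tau\in\mathcal E:(I+\tau)V_v\in\Omega_{w^+}\}$$

is a manifold of dimension $1+\operatorname{cd}(v)-\operatorname{cd}(w)$ on which $\phi$ is defined. Rescaling all closer coordinates shows that $P$ is a cone and that $\phi$ is homogeneous of degree zero.

By the table in Lemma 11, the plane underlying $g(0)^{-1}\gamma(\varepsilon)$ is $(I+\varepsilon\tau_0)V_v$. Here $\tau_0=E_{ck}$ in the case `((`, and $\tau_0=-E_{k+1,a}$ in the case `))`. In particular $0\ne\tau_0\in P$, so $\dim P>0$.

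Let $\tau(x)\in\mathcal E$ be the coordinate of $(b^*)^{-1}\mathcal V_{s-1}(x)$. By transversality, it extends to local coordinates $(\sigma,\tau)$ on $\mathbb R^{s-1}$ centered at $x^*$. Write $\rho=\rho(b^*)$. After replacing $\tau$ by $t\tau$, the function $f_s$ on $Y^s_w$ becomes

$$f_{s-1}(\sigma,t\tau)+\tfrac12\big(t\rho\,\phi(\tau)+t\,y(b^*)-1\big)^2=f_{s-1}(\sigma,0)+\tfrac12-t\,y(b^*)-t\,\Psi_\sigma(\tau)+O(t^2).$$

The expansion is smooth in $(t,\sigma,\tau)$ for $\tau\in P$, and

$$\Psi_0(\tau)=\operatorname{tr}(Z_v\tau)+\rho\,\phi(\tau).$$

Our critical point has $\mathcal V_{s-1}(x)=b(I+\varepsilon\tau_0)V_v$. Its coordinate in $\mathcal E$ vanishes when $\varepsilon=0$ and equals $\varepsilon\tau_0$ when $b=b^*$. By (5), its rescaled coordinates converge to $(0,\rho\tau_0)$. So $\rho\tau_0$ is critical for $\Psi_0$ on $P$. Let $S$ be the Hessian of $\Psi_0$ there.

The Hessian of $f_s$ has a $\sigma\sigma$ block converging to the Hessian at $x^*$. Its mixed blocks are $O(t)$, and its $\tau\tau$ block is $-t(S+o(1))$. It therefore suffices to show that $S$ is nondegenerate with signature zero.

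*Step 2: $S$ is nondegenerate.* The group $H_v$ acts on $\mathcal E$ by conjugation and preserves $P$. For $h\in H_v$,

$$\Psi_0(h^{-1}\tau h)=\operatorname{tr}(hZ_vh^{-1}\tau)+\rho_h\phi(\tau)+\text{const},\qquad\rho_h>0.$$

After rescaling $\tau$, we see that $\operatorname{tr}(hZ_vh^{-1}\tau)+\rho\phi(\tau)$ has a critical point that depends smoothly on $h$ and equals $\rho\tau_0$ at $h=I$. Differentiating at $h=I$ gives $S(\dot\tau,\cdot)=-\operatorname{tr}(\dot Z\,\cdot)$ on the tangent space of $P$. By Lemma 10, the right side ranges over all linear forms. Hence $S$ is nondegenerate.

*Step 3: $S$ has signature zero.* Let $d=\operatorname{diag}((-1)^j)$. Conjugation by $d$ preserves $P$ and negates $\phi$. Since arcs join positions of opposite parity, it also negates $Z_v$ and fixes $\tau_0$. It therefore fixes the critical point and sends $\Psi_0$ to $-\Psi_0$. So $S$ is congruent to $-S$, and its index is $\frac12\dim P$. ∎

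*Proof of Theorem 4.* We choose $t_1,t_2,\dots$ successively, maintaining the following statement. For every admissible signed tiling $T$ of the first $s$ squares, with word $w$, the function $f_s$ has a good critical point $x\in Y^s_w$ such that:

- $|t_lx_l-T_l|<1/4$ for all $l\le s$;
- if square $l$ closes a loop, then $x_l$ is nonzero and has the sign of that loop;
- the index is $\operatorname{pos}(T)+\frac12(\operatorname{zeros}(T)-\operatorname{loops}(T)-\operatorname{cd}(w))$.

For $s=0$ the cell is open and $Z_w=0$, so the statement holds. In the inductive step, Proposition 12 handles tile 1 and both signs of a new loop. Propositions 13 and 14 handle reconnections. The conditions on earlier coordinates persist because $x\to x^*$. There are finitely many tilings, so one sufficiently small $t_s>0$ works for all of them.

At $s=mn$ we have $f_s=\ell_t$. For each $r$ we obtain $N(m,n,r)$ nondegenerate real critical points of rank $r$, with indices (2). The first two properties show that they are distinct. Being nondegenerate, they are isolated among the complex critical points. By Theorem 3, there are no others. ∎

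### A.4 Proof of Theorem 6

At a local minimum on $\mathcal M_r$ of rank less than $r$, every rank-one direction is feasible, so the gradient of $\ell_t$ vanishes. The gradient vanishes only at the target, which has rank $m$ by Theorem 4 with $r=m$. Hence all local minima have rank $r$, and we must count the signed tilings of index zero.

By Propositions 12 and 14, the index is zero exactly when all loops are negative and no tile 0 is placed on two equal letters. Each tile 0 then either changes `)(` to `()` or leaves `()` unchanged.

Attach the transposition $(k,k+1)$ to each square, and read the squares with tile 0 as a subword $\mathcal P$. Recall that its *Demazure product* is formed by applying the transpositions in order and skipping those that would remove an inversion. Let $\pi_r$ be the permutation taking the initial word to $w_r$ while preserving the order among openers and among closers. The first transposition applied to equal letters would create an inversion between letters of the same kind, and this inversion would never be removed. So the tilings of rank $r$ and index zero are exactly the subwords with Demazure product $\pi_r$.

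Write the Hilbert series of the coordinate ring of $\mathcal M_r$ as $h(q)/(1-q)^{r(m+n-r)}$. We use two published formulas for its numerator:

$$h(q)=\sum_{\mathcal P:\ \operatorname{Dem}(\mathcal P)=\pi_r}(q-1)^{|\mathcal P|-(m-r)(n-r)},$$

$$h(q)=q^{-\binom r2}\det\Big(\sum_k\tbinom{m-i}{k}\tbinom{n-j}{k}q^k\Big)_{i,j=1}^r.$$

The first is the pipe dream formula for the $K$-polynomial of a matrix Schubert variety, specialized to $\mathcal M_r$ (Fomin and Kirillov, 1994; Knutson and Miller, 2004, 2005). The second is proved by Conca and Herzog (1994).

At $q=2$, the first formula counts our tilings and the second gives $M(m,n,r)$. The first also shows that $h(2)\ge h(1)=\deg\mathcal M_r$. ∎
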